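# 複数の分布に対する多分岐決定木ブースティング

Claude

*Autonomous unpublished manuscript*

**概要**

弱仮説の仮定はすべての分布について述べられるが，決定木ブースティングの従来の保証は一つの分布に対するものである．本稿では，$k$ 個の分布のそれぞれで誤差が $\varepsilon$ 以下となる一本の決定木を考え，葉の個数 $s$ と用いる弱仮説の種類数 $N$ との最適なトレードオフを，$\ln s$ と $N$ の定数倍を除いて決定する．

# Multi-way decision tree boosting for many distributions: the trade-off between leaves and weak hypotheses

**Abstract**

The weak hypothesis assumption concerns every distribution, but the boosting theorems for decision trees produce a tree for only one. We ask for a single tree with error at most $\varepsilon$ on each of $k$ distributions. We determine when $s$ leaves and $N$ distinct weak hypotheses of advantage $\gamma$ always suffice. Up to constant factors, the conditions are

$$\ln s\gtrsim \ln k+\frac{\ln(1/\varepsilon)}{\gamma^2},\qquad N\gtrsim\frac{\ln(1/\varepsilon)}{\gamma^2}+\frac{\ln k}{\gamma}+\frac{\ln^2k}{\gamma^2\ln s}.$$

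One top-down algorithm with multi-way branching attains the whole curve, and the lower bounds hold for all trees. In particular, $(1/\varepsilon)^{1/\gamma}$ distributions need no larger order of $\ln s$ and $N$ than one distribution. A weighted vote may need $\Omega(1/\gamma)$ times as many weak hypotheses.

## 1 Introduction

Kearns and Mansour [9] proved that growing a decision tree from the top down is a form of boosting. With weak hypotheses of advantage $\gamma$, a tree of size $(1/\varepsilon)^{O(1/\gamma^2)}$ reaches error $\varepsilon$. Takimoto and Maruoka [14] expressed the argument in terms of pseudo-entropy. Mansour and McAllester [12] admitted $K$-way branches at a price of $\log K$, and Hatano [8] simplified their analysis by following how the weight of a leaf is distributed among its children.

These theorems assume a weak hypothesis for every distribution, yet they control the error on only one. They also give no reason to branch, since AdaBoost [7] reaches the same error by a vote of $O(\ln(1/\varepsilon)/\gamma^2)$ weak hypotheses, and that number is optimal [6]. We show that a benefit of branching appears when several distributions must be served, and we determine how large it is.

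We are given $k$ distributions, for example $k$ subpopulations, as in collaborative learning [3]. The tree must have error at most $\varepsilon$ on each. It is not told where an instance came from, so it cannot begin with a $k$-way branch on the population. Applying the known theorems to the average distribution, with target error $\varepsilon/k$, gives $(k/\varepsilon)^{O(1/\gamma^2)}$ leaves and $O(\ln(k/\varepsilon)/\gamma^2)$ weak hypotheses. Our main result, Theorem 5.4, replaces these bounds by the optimal curve stated in the abstract. It has three consequences.

- The size can be polynomial in $k$ with an exponent independent of $\gamma$.
- Up to $(1/\varepsilon)^{1/\gamma}$ distributions can be served with both $\ln s$ and $N$ of order $\ln(1/\varepsilon)/\gamma^2$. Averaging gives this only for $(1/\varepsilon)^{O(1)}$ distributions.
- For constant $\varepsilon$ and $\ln k\ge1/\gamma^2$, trees of size $k^t$ need $\Theta(\ln k/(t\gamma^2))$ weak hypotheses, for every $t$ between a constant and $1/\gamma$. Larger trees give no further saving. Weighted votes need $\Omega(\ln k/\gamma^2)$.

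We also show that, under exactly the assumption of [8], the size can be made nearly linear in $k$ (Theorem 3.1).

The closest earlier result is due to Alon, Gonen, Hazan and Moran [2]. They fit $m$ points with $O(\ln m/\gamma)$ weak hypotheses by separating pairs of points, and they show that votes cannot match this. Their bound covers $k$ point masses but says nothing about $k$ distributions with large supports. Our bounds depend neither on the supports nor on any dimension of the weak hypotheses. Prairie and Tan [13] save weak learner calls in another way, for concept classes closed under XOR. Earlier boosting for groups, such as [1], combines hypotheses by voting.

Several ingredients are borrowed. Our first phase is a weighted form of the pair separation of [2]. Treating heavy parts separately and randomizing light parts independently follows Larsen, Montasser and Zhivotovskiy [11]; see also [5]. The counting bound for votes is of the kind proved by Klein and Young [10], and the main lower bound uses the idea of soft covering [15]. The new step in the upper bound is Lemma 5.2. It shows that one expansion can reduce the weight of a leaf for all the distributions at once, including those on which the weak hypothesis does badly. Its cancellation of first-order terms resembles bias correction in statistics.

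## 2 Preliminaries

Let $X$ be a finite set of instances and let $f:X\to\{-1,+1\}$ be the target function. The learner is given distributions $D_1,\ldots,D_k$ over $X$. Throughout, $k\ge2$, $0<\gamma\le1$ and $0<\varepsilon\le1/10$. We write $\log$ for the logarithm to base 2. All hidden constants are absolute.

Let $H$ be a set of branching functions $h:X\to\{1,\ldots,K_h\}$, where $K_h\ge2$ may depend on $h$. A node labeled with $h$ has $K_h$ children, and leaves are labeled with $\pm1$. We identify a leaf with the set of instances that reach it. For a tree $T$, let $|T|$ be the number of leaves, including empty ones. Let $N(T)$ be the number of distinct branching functions in $T$.

**Definition 2.1.** $T$ is *$\varepsilon$-accurate* if $\Pr_{D_j}[T(x)\ne f(x)]\le\varepsilon$ for every $j$.

**Definition 2.2.** Let $Q_+$ and $Q_-$ be distributions over the positive and the negative instances. The *edge* of $h$ is

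$$\frac12\sum_{v=1}^{K_h}\bigl|Q_+(h=v)-Q_-(h=v)\bigr|.$$

$H$ is *$\gamma$-weak* for $f$ if, for every such pair, some $h\in H$ has edge at least $\gamma\sqrt{\log K_h}$. A *weak learner* returns such an $h$ when given $Q_+$ and $Q_-$.

For binary $h$ this is the classical condition: $h$, suitably labeled, has error at most $(1-\gamma)/2$ on the balanced distribution. For multi-way $h$ it agrees with the price $\log K$ of [12, 8]. Indeed, $h$ multiplies the index $2\sqrt{q_0q_1}$ by $\sum_v\sqrt{Q_+(h=v)Q_-(h=v)}$, which is at most $1-(\gamma^2/2)\log K_h$. Since an edge is at most 1, every returned function satisfies $\log K_h\le1/\gamma^2$.

**Definition 2.3.** A pair $(s,N)$ of positive integers is *sufficient* for $(k,\gamma,\varepsilon)$ if, for all $X,f,D_1,\ldots,D_k$ and every $\gamma$-weak $H$, some $\varepsilon$-accurate tree has $|T|\le s$ and $N(T)\le N$.

Typically $D_j$ is the empirical distribution of a sample from the $j$th population. For finite $H$ there are at most $(|H|+2)^{2s}$ trees with at most $s$ leaves. By the usual Occam argument [4], $O((s\ln(|H|+2)+\ln k)/\varepsilon)$ examples per population make all $k$ generalization errors at most $2\varepsilon$ with probability $0.99$.

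## 3 Algorithm (entropy-based case)

We first count only leaves, and we use the assumption of [8]. A pseudo-entropy is a concave function $G$ with $\min(q_0,q_1)\le G(q_0,q_1)\le1$ that vanishes exactly when $q_0q_1=0$. Let $H_D^G(f)$ be its value at the two class probabilities under $D$. Let $H_D^G(f|h)$ be the average of this quantity over the branches of $h$. The assumption is that every distribution $D$ over $X$ has a binary $h\in H$ with

$$H_D^G(f|h)\le(1-\delta)H_D^G(f).\tag{1}$$

Under (1), for every $D$ and $s$ some tree with at most $s$ leaves has error at most $s^{-\delta}$ on $D$ [9; 8, Theorem 3.1]. Averaging the $k$ distributions therefore gives about $(k/\varepsilon)^{1/\delta}$ leaves. A much smaller tree is obtained by expanding the heavy leaves first and then treating the light leaves independently.

**Theorem 3.1.** *Under (1), some $\varepsilon$-accurate tree has*

$$O\!\left(\frac{k\ln^2(k/\varepsilon)}{\delta\varepsilon}\,(8/\varepsilon)^{1/\delta}\right)$$

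*leaves.*

*Proof.* Let $\bar D$ be the average of the $D_j$ and let $\eta=\varepsilon/(2\log 2k)$. Call a leaf $\ell$ heavy if $\sum_jD_j(\ell)>\eta$, and light otherwise. For $t=\lceil\delta^{-1}\ln(4k/\varepsilon)\rceil$ rounds, expand every heavy leaf with a function that satisfies (1) for $\bar D(\cdot|\ell)$. This gives at most $1+tk/\eta$ leaves.

The sum of $\bar D(\ell)H^G_{\bar D(\cdot|\ell)}(f)$ over heavy leaves starts at no more than 1 and shrinks by a factor $1-\delta$ in every round. It ends at no more than $\varepsilon/(4k)$. Label the remaining heavy leaves by majority under $\bar D$. They contribute error at most $\varepsilon/4$ under each $D_j$.

By the bound $s^{-\delta}$ and the minimax theorem, there is a random tree with at most $\lceil(8/\varepsilon)^{1/\delta}\rceil$ leaves that errs on each $x$ with probability at most $\varepsilon/8$. Attach an independent copy of it to every light leaf. Under $D_j$, the error on light leaves is a sum of independent variables in $[0,\eta]$ with total mean at most $\varepsilon/8$. By the Chernoff bound, it exceeds $3\varepsilon/4$ with probability at most $2^{-3\varepsilon/(4\eta)}<1/(2k)$. So some outcome works for all $j$. □

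This construction may use very many different branching functions. We next control their number as well.

## 4 Algorithm (multi-way case)

Assume from now on that $H$ is $\gamma$-weak. Condition each $D_j$ on each class of positive probability. We call the resulting distributions $P_i$ *components*, and we write $y_i$ for the class of $P_i$. Each class has at most $k$ components, and it is enough to reach error $\varepsilon$ on every component. Let $P_+$ and $P_-$ be the sums of the components of the two classes.

The algorithm **GROUP-TOPDOWN** has a parameter $\theta\in[\gamma^2,1]$, the rate at which leaves are expanded. Put

$$\lambda=\frac{\gamma\sqrt\theta}{5},\qquad n=\left\lceil\frac{640\,\bigl(2\lambda\ln 2k+\ln(8/\varepsilon)\bigr)}{\theta\gamma^2}\right\rceil,$$

$$U=ke^{4\gamma\theta n},\qquad \zeta=\frac{\varepsilon}{16kn},\qquad \eta=\frac{\zeta^2}{8knU^2},\qquad n_0=\left\lceil\frac1\gamma\ln\frac{8k^2}{\eta\varepsilon}\right\rceil .$$

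**First phase.** A leaf is *heavy* if $P_+(\ell)+P_-(\ell)>\eta$, and *light* otherwise. Let $V=\sum_{\ell\text{ heavy}}P_+(\ell)P_-(\ell)$. In each of $n_0$ rounds, provided $V>0$, call the weak learner on

$$Q_y=\sum_{\ell\text{ heavy}}\frac{P_+(\ell)P_-(\ell)}{V}\,P_y(\cdot|\ell)\qquad(y=\pm),\tag{2}$$

and expand all heavy leaves with the returned function.

**Second phase.** The light leaves left by the first phase, and the leaves later grown from them, are called *lower leaves*. Component $i$ is *present* at $\ell$ if $P_i(\ell)>0$. A lower leaf carries three kinds of data:

- a score $F(\ell)$, initially 0;
- a cost $c(\ell)$, initially 0;
- numbers $r_i(\ell)>0$ for the present components, which sum to 1 within each present class and are initially uniform within it.

A lower leaf is *live* if both classes are present and $c(\ell)<3\theta n$. Define the *weight* of $\ell$ for component $i$, and the total live weight, by

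$$W_i(\ell)\overset{\text{def}}{=}P_i(\ell)\,e^{-y_iF(\ell)}\,r_i(\ell)^{-\lambda},\qquad \Phi_i\overset{\text{def}}{=}\sum_{\ell\text{ live}}W_i(\ell).$$

An absent component has weight 0. Let $p=1/\lambda$. In each of $n$ rounds, provided some leaf is live, do the following.

1. Call the weak learner on
$$Q_y=\sum_{\ell\text{ live}}\omega_\ell\sum_{i:\,y_i=y}r_i(\ell)P_i(\cdot|\ell),\qquad \omega_\ell=\frac{\sum_i\Phi_i^{p-1}W_i(\ell)}{\sum_i\Phi_i^p}.\tag{3}$$
Sums involving $r_i(\ell)$ run over present components. For the returned $h$, put
$$\kappa=\log K_h,\qquad a=\gamma\sqrt\kappa,\qquad\alpha=a/80,\qquad\pi=\theta/\kappa .$$
Give branch $v$ the sign $+1$ if $Q_+(h=v)\ge Q_-(h=v)$, and $-1$ otherwise. Let $g(x)$ be the sign of branch $h(x)$.

2. At each live leaf $\ell$, compute
$$\mu_i=\mathrm E_{P_i}[g\mid\ell],\qquad\bar\mu_y=\sum_{i:\,y_i=y}r_i(\ell)\mu_i,\qquad\Delta_i=\mu_i-\bar\mu_{y_i},$$
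$$a_\ell=(\bar\mu_+-\bar\mu_-)/2,\qquad m_\ell=(\bar\mu_++\bar\mu_-)/2 .$$
The leaf is *selected* if $a_\ell\ge a/2$. All other leaves are left unchanged.

3. At each selected leaf, draw an independent bit $b$ with $\Pr[b=1]=\pi$. If $b=1$, expand $\ell$ with $h$; its *successors* are its children. If $b=0$, its only successor is $\ell$ itself. A successor on a branch of sign $z$ receives
$$F(\ell)+b\alpha(z-m_\ell),\qquad c(\ell)+b\kappa,\qquad r_i(\ell)(1+\tau_i),\tag{4}$$
where
$$\tau_i=\Delta_i\left(\frac{b\,(z-\bar\mu_{y_i})}{32}-\frac{y_i\sqrt\pi}{16}\right).$$
When $b=0$, the value of $z$ plays no role. Finally, delete the absent components and rescale $r$ within each class.

The first term of $\tau_i$ moves $r$ toward the components that make the observed branch likely. The second moves $r$ toward the components on which $h$ does badly. Figure 1 gives the whole algorithm.

```
GROUP-TOPDOWN_H(D_1, ..., D_k, ε, γ, θ)
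begin
  T ← the single-leaf tree;
  Repeat n_0 times, while V > 0:
    h ← the weak learner's answer on (2);
    expand every heavy leaf with h;
  Repeat n times, while some leaf is live:
    h ← the weak learner's answer on (3);
    for each selected leaf:
      expand it with h with probability θ / log K_h;
      update its successors by (4);
  Label each heavy leaf by the larger of P_+ and P_-;
  Label each lower leaf with only one class present by that class;
  Label the other leaves +1 if F ≥ 0, and -1 otherwise;
  Output T;
end.
```

Figure 1: Algorithm **GROUP-TOPDOWN**

If only nonempty leaves are stored, the number of arithmetic operations is polynomial in $|X|$, $k$ and the number of rounds.

## 5 Analysis

We begin with three properties of the weights. They hold for every outcome of the random bits. We will often use the identity

$$\lambda\sqrt\pi/16=\pi\alpha.\tag{5}$$

**Fact 5.1.**

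1. $|\tau_i|\le1/4$, and $\sum_ir_i(\ell)\tau_i=0$ within each class. Hence $0<r_i\le1$, and rescaling never increases a weight.
2. Every lower leaf satisfies $c(\ell)\le4\theta n$, $\;e^{\gamma^2c(\ell)}\le U$ and $W_i(\ell)\le UP_i(\ell)$.
3. In the output tree, the error of component $i$ on live leaves is at most $\Phi_i$.

*Proof.* We have $|\Delta_i|\le2$ and $|z-\bar\mu_{y_i}|\le2$, so $|\tau_i|\le(b+\sqrt\pi)/8$. Also $\sum_ir_i\Delta_i=0$ within each class. This gives 1.

Only live leaves are expanded, and $\kappa\le1/\gamma^2\le\theta n$. So $c(\ell)\le4\theta n$, which gives the second bound in 2 as well. One round multiplies $W_i/P_i$ by at most $\exp(2b\alpha+2\lambda|\tau_i|)$. Since $\alpha\le\gamma\kappa/80$, $\lambda\le\gamma/5$ and $\lambda\sqrt\pi\le\gamma\theta/5$, this factor is at most $\exp(\gamma(b\kappa+\theta)/10)$. The ratio starts at no more than $k^\lambda$, so it never exceeds $ke^{\gamma\theta n/2}\le U$.

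If a live leaf has the wrong label for component $i$, then $y_iF(\ell)\le0$, and so $W_i(\ell)\ge P_i(\ell)$. This gives 3. □

The quantity $a_\ell$ is an average over components, and $h$ may be misleading on many of them. Nevertheless every component gains.

**Lemma 5.2.** *Let $\ell$ be a selected leaf. For every component $i$, the expected total weight of the successors of $\ell$ is at most*

$$(1-\pi\alpha a_\ell/2)\,W_i(\ell).$$

From this lemma we obtain the guarantee of the algorithm.

**Theorem 5.3.** *Let $H$ be $\gamma$-weak and let $\theta\in[\gamma^2,1]$. For every weak learner,* **GROUP-TOPDOWN** *outputs an $\varepsilon$-accurate tree $T$ with probability at least $1/2$. It always makes $O(n)$ calls, and $\ln|T|=O(\theta n)$, where*

$$n=\Theta\!\left(\frac{\ln k}{\gamma\sqrt\theta}+\frac{\ln(1/\varepsilon)}{\theta\gamma^2}\right).$$

Our main result says that varying $\theta$ traces out the best possible curve.

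**Theorem 5.4.** *There are constants $C_1,C_2,\gamma_0>0$ such that the following holds for all $k\ge2$, $\gamma\le\gamma_0$ and $\varepsilon\le1/10$. Consider the conditions*

$$\ln s\ge C\left(\ln k+\frac{\ln(1/\varepsilon)}{\gamma^2}\right),\qquad N\ge C\left(\frac{\ln(1/\varepsilon)}{\gamma^2}+\frac{\ln k}{\gamma}+\frac{\ln^2k}{\gamma^2\ln s}\right).$$

*If they hold with $C=C_1$, then $(s,N)$ is sufficient, and* **GROUP-TOPDOWN** *finds the tree with probability at least $1/2$ within $N$ calls. If $(s,N)$ is sufficient, even just for binary branching functions, then they hold with $C=C_2$.*

### 5.1 Analysis of the weights

*Proof for Lemma 5.2.* We may assume that $i$ is present. Write $y,\Delta,\tau$ for $y_i,\Delta_i,\tau_i$. Draw $x$ from $P_i(\cdot|\ell)$ independently of $b$, and let $z=g(x)$. By Fact 5.1, the expected total weight is at most $W_i(\ell)\,\mathrm E[M]$, where

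$$M=e^{-yb\alpha(z-m_\ell)}(1+\tau)^{-\lambda}.$$

Since $\ln(1+\tau)\ge\tau-\tau^2$ for $|\tau|\le1/4$, we have $M\le e^Y$ with

$$Y=-yb\alpha(z-m_\ell)-\lambda\tau+\lambda\tau^2 .$$

Here $\alpha\le1/80$ and $\lambda\le1/5$, so $|Y|\le1$ and $e^Y\le1+Y+Y^2$. Moreover,

$$Y^2\le8b\alpha^2+2\lambda^2(5/4)^2\tau^2\le8b\alpha^2+\lambda\tau^2 .$$

We now take expectations. We have $\mathrm E[z]=\bar\mu_y+\Delta$ and $\bar\mu_y-m_\ell=ya_\ell$. Using (5) in the second line,

$$\begin{aligned}
\mathrm E[-yb\alpha(z-m_\ell)]&=-\pi\alpha a_\ell-y\pi\alpha\Delta,\\
\mathrm E[-\lambda\tau]&=-\lambda\pi\Delta^2/32+y\pi\alpha\Delta,\\
\mathrm E[\tau^2]&\le\Delta^2\left(2\cdot\frac{4\pi}{32^2}+2\cdot\frac{\pi}{16^2}\right)=\frac{\pi\Delta^2}{64}.
\end{aligned}$$

The terms linear in $\Delta$ cancel. The term $-\lambda\pi\Delta^2/32$ pays for $2\lambda\mathrm E[\tau^2]$. Therefore

$$\mathrm E[M]\le1-\pi\alpha a_\ell+8\pi\alpha^2 .$$

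Since $8\alpha=a/10\le a_\ell/2$, the lemma follows. □

To prove Theorem 5.3 we need one lemma for each phase.

**Lemma 5.5.** *The first phase ends with at most $1+n_0(2k/\eta)2^{1/\gamma^2}$ leaves. The heavy leaves contribute error at most $\varepsilon/4$ to each component.*

*Proof.* There are never more than $2k/\eta$ heavy leaves, and each expansion creates at most $2^{1/\gamma^2}$ children. This gives the size bound.

Choose a heavy leaf $\ell$ with probability $P_+(\ell)P_-(\ell)/V$. Then draw $x$ and $x'$ independently from $P_+(\cdot|\ell)$ and $P_-(\cdot|\ell)$. This is a coupling of the two distributions in (2). Hence $\Pr[h(x)\ne h(x')]$ is at least the edge of $h$, which is at least $\gamma$. The new value of $V$ is at most $V\Pr[h(x)=h(x')]\le(1-\gamma)V$.

Initially $V\le k^2$, so finally $V\le\eta\varepsilon/8$. At a heavy leaf the larger of $P_+(\ell)$ and $P_-(\ell)$ exceeds $\eta/2$. Thus

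$$\sum_{\ell\text{ heavy}}\min(P_+(\ell),P_-(\ell))\le2V/\eta\le\varepsilon/4 .\qquad\square$$

**Lemma 5.6.** *Let $\Phi$ and $\Phi'$ be the vectors $(\Phi_i)$ before and after a round of the second phase. Conditioned on the past and on $h$,*

$$\|\mathrm E[\Phi']\|_p\le e^{-\theta\gamma^2/640}\,\|\Phi\|_p .$$

*Proof.* The $\omega_\ell$ sum to 1. By the choice of $g$, the sum $\sum_\ell\omega_\ell a_\ell$ equals the edge of $h$, so it is at least $a$. Unselected leaves contribute at most $a/2$ to it. Put $u_\ell=\pi\alpha a_\ell/2$ at selected leaves and $u_\ell=0$ elsewhere. Then

$$\sum_\ell\omega_\ell u_\ell\ge\frac{\pi\alpha a}{4}=\frac{\theta\gamma^2}{320},\qquad0\le u_\ell\le\frac{\theta\gamma}{160}\le\frac1p .$$

If $\Phi_i=0$ then $\Phi_i'=0$. For the other components let $\bar u_i=\sum_\ell W_i(\ell)u_\ell/\Phi_i$. Leaves that cease to be live only lower $\Phi_i'$, so Lemma 5.2 gives $\mathrm E[\Phi'_i]\le(1-\bar u_i)\Phi_i$. Since $p\bar u_i\le1$, we have $(1-\bar u_i)^p\le1-p\bar u_i/2$. Therefore

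$$\sum_i\mathrm E[\Phi_i']^p\le\sum_i\Phi_i^p\left(1-\frac{p\bar u_i}2\right)=\|\Phi\|_p^p\left(1-\frac p2\sum_\ell\omega_\ell u_\ell\right)\le\|\Phi\|_p^p\,e^{-p\theta\gamma^2/640}.\qquad\square$$

*Proof for Theorem 5.3.* To control the leaves that reach the cost limit, define

$$\Psi_i=\sum_{\ell\text{ lower}}P_i(\ell)e^{\gamma^2c(\ell)}.$$

Initially $\Psi_i\le1$. Since $\gamma^2\kappa\le1$, one round multiplies $\Psi_i$ in expectation by at most $1+\pi(e^{\gamma^2\kappa}-1)\le1+2\theta\gamma^2$.

Condition on the past and on $h$. The new values of $\Phi_i$ and $\Psi_i$ are then sums of independent contributions, one from each current lower leaf. By Fact 5.1, the contribution of $\ell$ lies in $[0,UP_i(\ell)]$. Every lower leaf has $P_i(\ell)\le\eta$, so each sum has variance at most $U^2\eta$. By Chebyshev's inequality, it exceeds its mean by more than $\zeta$ with probability at most $U^2\eta/\zeta^2=1/(8kn)$. There are at most $4kn$ such events in the whole run. With probability at least $1/2$ none occurs, and we assume this.

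Initially $\|\Phi\|_p\le(2k)^{\lambda}k^\lambda\le(2k)^{2\lambda}$. By Lemma 5.6 and the triangle inequality, at the end

$$\Phi_i\le\|\Phi\|_p\le(2k)^{2\lambda}e^{-\theta\gamma^2n/640}+2kn\zeta\le\varepsilon/4 .$$

If the phase stops early then $\Phi=0$, so this bound still holds. In the same way,

$$\Psi_i\le e^{2\theta\gamma^2n}(1+n\zeta)\le2e^{2\theta\gamma^2n}.$$

So the leaves with $c(\ell)\ge3\theta n$ have $P_i$-mass at most $2e^{-\theta\gamma^2n}\le\varepsilon/4$.

Errors occur only at heavy leaves, live leaves, and leaves that reached the cost limit. By Lemma 5.5 and Fact 5.1, each kind contributes at most $\varepsilon/4$. Hence $T$ is $\varepsilon$-accurate.

It remains to count calls and leaves. By definition,

$$\ln(1/\eta)=O(\ln k+\ln(1/\varepsilon)+\ln n+\gamma\theta n).$$

Each of these four terms is $O(\gamma n)$; for $\ln n$ this follows from $n\ge1/\gamma^2$. So $n_0=O(n)$, and the number of calls is $O(n)$.

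Since $\theta\ge\gamma^2$, each of the four terms is also $O(\theta n)$, and so is $1/\gamma^2$. By Lemma 5.5, the first phase ends with $e^{O(\theta n)}$ leaves. In the subtree grown from one light leaf we have $\sum_\ell2^{-c(\ell)}=1$, so this subtree has at most $2^{4\theta n}$ leaves. Thus $\ln|T|=O(\theta n)$. □

### 5.2 Lower bounds

In this subsection $\gamma\le\gamma_0$ for a sufficiently small constant $\gamma_0$. All the bounds use the same target, majority with a gap:

$$X=\Bigl\{x\in\{-1,1\}^d:\ \bigl|\textstyle\sum_tx_t\bigr|\ge\gamma d\Bigr\},\qquad f(x)=\operatorname{sign}\textstyle\sum_tx_t .$$

$H$ consists of the $d$ coordinates. It is $\gamma$-weak, because the average of $(\mathrm E_{Q_+}x_t-\mathrm E_{Q_-}x_t)/2$ over $t$ is at least $\gamma$.

A tree over $H$ defines a function on the whole cube. We may assume that no path repeats a coordinate, and then $|T|\le2^{N(T)}$. Fix a pair $(s,N)$ that is sufficient for all instances of this form. Replacing $s$ by $\min(s,2^N)$, we assume

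$$L\overset{\text{def}}{=}\log s\le N .$$

Let $B_y$ be the product distribution on the cube in which every coordinate has mean $2\gamma y$. Let $X_y=\{x:y\sum_tx_t\ge\gamma d\}$. Hoeffding's inequality gives

$$B_y(X_y)\ge1-e^{-\gamma^2d/2}.\tag{6}$$

The first lemma is the familiar bound that already applies to one distribution (cf. [6]).

**Lemma 5.7.** *Every tree $T$ satisfies $B_y(T\ne y)\ge\frac14|T|^{-12\gamma^2}$ for some $y$. Consequently $L=\Omega(\ln(1/\varepsilon)/\gamma^2)$.*

*Proof.* Choose $y$ so that $T\ne y$ on at least half of the cube. Under the uniform distribution, the expected depth equals the entropy of the leaf in bits, so it is at most $\log|T|$. The relative entropy of a uniform coordinate with respect to a coordinate of $B_y$ is $-\frac12\ln(1-4\gamma^2)\le4\gamma^2$. By the chain rule and data processing,

$$\tfrac12\ln\frac1{B_y(T\ne y)}-\ln2\le4\gamma^2\log|T| .$$

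This proves the first claim.

Now let two of the distributions be $B_+(\cdot|X_+)$ and $B_-(\cdot|X_-)$, and take $d$ so large that $e^{-\gamma^2d/2}\le\varepsilon$. An $\varepsilon$-accurate tree has $B_y(T\ne y)\le2\varepsilon$ for both $y$. Hence $s^{12\gamma^2}\ge1/(8\varepsilon)$, and the second claim follows because $\varepsilon\le1/10$. □

**Lemma 5.8.** *$L=\Omega(\ln k)$. Moreover, if $k\ge\gamma^{-8}$, there are $k$ distributions on which every $\varepsilon$-accurate weighted vote uses more than $\ln k/(36\gamma^2)$ coordinates.*

*Proof.* If $k<\gamma^{-8}$, the first claim follows from Lemma 5.7. Otherwise take $d=\lceil2\gamma^{-2}\ln4k\rceil$. Draw $k$ independent pairs $(x^{(j)},y_j)$, with $y_j$ uniform and $x^{(j)}\sim B_{y_j}$. By (6), with probability at least $3/4$ every $x^{(j)}$ lies in $X_{y_j}$.

Consider all trees with at most $k^{1/4}$ leaves, and all signs of affine functions of at most $m=\lfloor\ln k/(36\gamma^2)\rfloor$ coordinates. The latter are trees with at most $2^m$ leaves. By Lemma 5.7, each of these classifiers errs on a random pair with probability at least $k^{-1/4}/8$. So it is right on all $k$ pairs with probability at most $\exp(-k^{3/4}/8)$.

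There are $2^{O(m^2+1)}$ threshold functions of $m$ given bits, and $m\le k^{1/4}\ln k$. Thus the number of classifiers considered is $\exp(O(\sqrt k\ln^2k))$. Since $k\ge\gamma_0^{-8}$ is large, there is an outcome in which every $x^{(j)}$ lies in $X_{y_j}$ and each of these classifiers errs on some pair. Let $D_j$ be the point mass at $x^{(j)}$. □

The next lemma gives the curved part of the trade-off. In its construction, any $N$ coordinates are uninformative on a suitable mixture of the distributions. To make use of those coordinates, a tree would have to tell the members of the mixture apart, and a small tree cannot do so.

**Lemma 5.9.** $\ln k=O(\gamma\sqrt{NL})$.

*Proof.* Let $u=\gamma\sqrt{NL}$. If $N>L/\gamma^2$, then $u>L$ and Lemma 5.8 applies. Otherwise define

$$\sigma^2=\gamma\sqrt{N/L}\in[\gamma,1],\qquad\beta=2\gamma/\sigma\le1/2,\qquad d=\lceil2\gamma^{-2}\ln400k\rceil .$$

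Then $\sigma^2L=u$ and $\beta^2N=4u$. We claim that

$$k<10^9\,d\,e^{18u}.\tag{7}$$

The claim proves the lemma. Indeed $d=O(\gamma^{-2}\sqrt k)$, and $u\ge\gamma L=\Omega(1/\gamma)$ by Lemma 5.7, so (7) gives $\ln k=O(u)$. Suppose that (7) fails.

*The distributions.* Independently for $j=1,\ldots,k$, draw a uniform sign $y_j$. Then draw $\xi_j\in\{-1,1\}^d$ with independent coordinates of mean $\beta y_j$. Let $R_j$ be the product distribution on the cube with mean vector $\sigma\xi_j$. Averaged over $\xi_j$, this distribution is $B_{y_j}$. By (6) and Markov's inequality, with probability at least $3/4$,

$$R_j(X_{y_j})\ge0.99\quad\text{for all }j.\tag{8}$$

In that case let $D_j=R_j(\cdot|X_{y_j})$. Every $\varepsilon$-accurate tree then has $R_j(T\ne y_j)\le0.11$ for all $j$.

*A mixture for each set of coordinates.* For $J\subseteq\{1,\ldots,d\}$ with $|J|\le N$, put

$$w_j=\prod_{t\in J}(1+\beta y_j\xi_{j,t})^{-1}.$$

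Weighting by $w_j$ makes the coordinates of $\xi_j$ in $J$ uniform and independent of $y_j$. We have $\mathrm E[w_j]=1$ and $\mathrm E[w_j^2]=(1-\beta^2)^{-|J|}\le e^{8u}$. Let $\tilde w_j=w_j$ if $w_j\le100e^{8u}$, and let $\tilde w_j=0$ otherwise. Then

$$\mathrm E[w_j-\tilde w_j]\le0.01.\tag{9}$$

Let $\ell$ be a subcube that fixes $|\ell|\le2L$ coordinates of $J$ to values $\ell_t$, and let $y$ be a sign. Define

$$Z_j(\ell,y)=\mathbf 1[y_j=y]\,2^{|\ell|}R_j(\ell)=\mathbf 1[y_j=y]\prod_{t\text{ fixed}}(1+\sigma\xi_{j,t}\ell_t).$$

Then $\mathrm E[w_jZ_j]=1/2$. In $\mathrm E[(w_jZ_j)^2]$, a free coordinate of $J$ contributes the factor $1/(1-\beta^2)$. A fixed coordinate contributes

$$\frac12\sum_{\xi=\pm1}\frac{(1+\sigma\xi\ell_t)^2}{1+\beta y\xi}=\frac{1+\sigma^2-2\sigma\beta y\ell_t}{1-\beta^2}\le\frac{1+5\sigma^2}{1-\beta^2},$$

since $2\sigma\beta=4\gamma\le4\sigma^2$. Hence $\mathrm E[(w_jZ_j)^2]\le e^{8u+10u}=e^{18u}$.

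*Concentration.* We want the following for all $J$, $\ell$ and $y$:

$$\frac1k\sum_j\tilde w_j\le1.01,\qquad\frac1k\sum_j\tilde w_jZ_j(\ell,y)\ge\mathrm E[\tilde w_1Z_1(\ell,y)]-0.01.\tag{10}$$

For the first inequality we use Hoeffding's inequality. For the second we use the standard lower tail bound for nonnegative variables: an average of $k$ independent copies of $A\ge0$ is below $\mathrm E[A]-t$ with probability at most $\exp(-kt^2/(2\mathrm E[A^2]))$. Each instance of (10) therefore fails with probability at most $\exp(-10^{-8}ke^{-18u})\le e^{-10d}$. There are at most $3\cdot4^d$ instances. So some outcome satisfies both (8) and (10), and we fix it.

*No small tree is accurate.* Let $T$ be $\varepsilon$-accurate with $|T|\le s$ and $N(T)\le N$. Let $J$ be its set of coordinates, and let $y_\ell$ be the label of leaf $\ell$. Call $\ell$ short if $|\ell|\le2L$. The other leaves have uniform measure at most $s2^{-2L}=1/s$, which is at most $0.01$ by Lemma 5.7. Using (10), and then (9) together with $\sum_\ell R_1(\ell)=1$,

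$$\begin{aligned}
\frac1k\sum_j\tilde w_jR_j(T\ne y_j)
&\ge\sum_{\ell\text{ short}}2^{-|\ell|}\,\frac1k\sum_j\tilde w_jZ_j(\ell,-y_\ell)\\
&\ge\sum_{\ell\text{ short}}2^{-|\ell|}\,\mathrm E[\tilde w_1Z_1(\ell,-y_\ell)]-0.01\\
&\ge\frac12\sum_{\ell\text{ short}}2^{-|\ell|}-0.02\ \ge\ 0.475 .
\end{aligned}$$

But the left side is at most $1.01\cdot0.11$. So no such tree exists, which contradicts the sufficiency of $(s,N)$. □

*Proof for Theorem 5.4.* For the upper bound, let $\Lambda\ge\ln k+\ln(1/\varepsilon)/\gamma^2$ and choose

$$\theta=\min\{1,(\gamma\Lambda/\ln k)^2\}\in[\gamma^2,1].$$

Then $\theta n=O(\sqrt\theta\ln k/\gamma+\ln(1/\varepsilon)/\gamma^2)=O(\Lambda)$. By Theorem 5.3, $\ln|T|\le C'\Lambda$ for a constant $C'$. If $\theta=1$, the number of calls is $O(\ln k/\gamma+\ln(1/\varepsilon)/\gamma^2)$. If $\theta<1$, it is $O(\Lambda/\theta)=O(\ln^2k/(\gamma^2\Lambda))$. The number of calls bounds $N(T)$. Taking $\Lambda=(\ln s)/C'$ and $C_1$ large enough proves the first half.

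For the lower bound, let $(s,N)$ be sufficient and put $L=\min(\log s,N)$. Lemmas 5.7 and 5.8 give the condition on $\ln s$, and they give $N=\Omega(\ln(1/\varepsilon)/\gamma^2)$. Lemma 5.9 with $L\le N$ gives $N=\Omega(\ln k/\gamma)$. The same lemma with $L\le\log s$ gives $N=\Omega(\ln^2k/(\gamma^2\ln s))$. Averaging these three bounds gives the condition on $N$. □

## References

[1] S. Ahmadi, A. Blum, O. Montasser, and K. Stangl. Agnostic multi-robust learning using ERM. arXiv:2303.08944, 2023.

[2] N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *TheoretiCS*, 2023. arXiv:2001.11704.

[3] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao. Collaborative PAC learning. In *Advances in Neural Information Processing Systems 30*, 2017.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

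[5] A. Cotter, M. Gupta, and H. Narasimhan. On making stochastic classifiers deterministic. In *Advances in Neural Information Processing Systems 32*, 2019.

[6] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

[7] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[8] K. Hatano. Simplified analysis of a decision tree boosting algorithm with multi-way branching. Tokyo Institute of Technology.

[9] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58(1):109–128, 1999.

[10] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4):1154–1172, 2015.

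[11] K. G. Larsen, O. Montasser, and N. Zhivotovskiy. Derandomizing multi-distribution learning. arXiv:2409.17567, 2024.

[12] Y. Mansour and D. McAllester. Boosting with multi-way branching in decision trees. In *Advances in Neural Information Processing Systems 12*, pages 300–306, 1999.

[13] A. Prairie and L.-Y. Tan. Boosting with list-decodable codes. arXiv:2607.05791, 2026.

[14] E. Takimoto and A. Maruoka. On the boosting algorithm for multiclass functions based on information-theoretic criterion for approximation. In *Proceedings of the 1st International Conference on Discovery Science*, LNAI 1532, pages 256–267, 1998.

[15] A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179, 1975.
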